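\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EXP}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Dx}{\Delta_{\boldsymbol{x}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of the Transfer Regret Bound\\ for Bandits with Latent Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Park, Shin, Jun and Ok says that a Lipschitz constant learned from earlier bandit tasks is almost as useful on a new task as the true one. Their proof combines two tail estimates for an order statistic with a regret theorem from structured reinforcement learning. We give a short proof that imports no regret theorem and keeps their estimator, sample sizes and leading constant. We control the estimator by counting bad episodes. We control the regret by examining the last pull of each suboptimal arm, which gives a pathwise bound in terms of one random variable. This variable does not depend on the constant supplied to the algorithm, so the bound also applies to an estimated constant. The base algorithm needs a cap on its exploration rates: we show that the original pseudo-code, which lacks it, can have regret $T^{1/2-o(1)}$.
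\end{abstract}

\section{Introduction}

In a stochastic bandit with $K$ unrelated arms, the optimal regret over $T$ rounds is of order $K\log T$ \cite{lai}. If the vector $\bmu$ of mean rewards is known to be $L$-Lipschitz, the benchmark becomes $C(\bmu,L)\log T$, where $C(\bmu,L)$ is the value of a linear program (LP) \cite{magureanu}. Park, Shin, Jun and Ok \cite{park} consider a learner who does not know $L$ but has played $M$ earlier episodes. The learner takes a padded quantile $\hat L_\beta$ of their empirical Lipschitz constants and passes it to a base algorithm $\pi(\cdot)$. The main theorem, \cite[Theorem~3]{park}, states that order $\log T$ episodes suffice for regret $(1+\lambda)C(\bmu,L+2\eps_\beta-\eps_\alpha)\log T+o(\log T)$. Here $\eps_\alpha$ and $\eps_\beta$ are accuracy parameters and $\lambda>0$ is arbitrary.

The proof in \cite{park} bounds the two tails of $\hat L_\beta$ separately. It then appeals to the analysis of the DEL algorithm for ergodic Markov decision processes \cite[Theorem~4]{ok}. We replace these steps by two elementary observations. First, both tails are excluded by one event, namely that few episodes are badly estimated (Section~\ref{sec:pf-transfer}). Second, whichever phase of the algorithm pulls a suboptimal arm for the last time, the excess pulls of that arm are controlled by one random variable $W$, whose exponential moment takes one line to bound (Section~\ref{sec:pf-upper}). We need no peeling and no union bound over rounds. The resulting bound is also uniform in the supplied constant. This matters because the law of $\hat L_\beta$ changes with $T$, so a limit for each fixed constant would not suffice.

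Two points concern the base algorithm, which \cite[Appendix~C]{park} allows to be any asymptotically optimal one. The particular pseudo-code printed there does not satisfy the theorem, as our appendix shows, and we repair it by capping its exploration rates. Also, the theorem is stated for every $\bmu$, although its proof uses a result that assumes a unique and continuous LP solution. We cover the LP under uniqueness alone. The same proof covers \emph{every} $\bmu$ when the terms of the objective are raised to a power slightly above one.

\smallskip
\noindent{\bf Related work.}
We know of no proof of the transfer theorem other than that of \cite{park}, whose arXiv text we follow. Algorithms that track the LP solution are analyzed in \cite{magureanu,combes,ok}. The analyses in \cite{magureanu,combes} rest on a deviation inequality for sums of empirical divergences, proved in \cite{magureanu} by stochastic ordering. Lemma~\ref{lem:W} takes its place here. Other approaches to general structures, with a unique best arm, use near-optimal solutions of the program \cite{vanparys} or saddle-point iterations \cite{degenne}. Our use of a near-optimal solution to gain continuity is in the spirit of \cite{vanparys}. Adaptively collected source data are studied, in a different transfer model, in \cite{prevost}.

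Our tools are classical. Counting bad episodes is the median trick \cite{alon}, and the union bound over sets of episodes already appears in \cite{park}. Bounding an exponential moment of the empirical divergence by the method of types is familiar from PAC-Bayesian analysis \cite{seeger}. Bounding how long the best arm can look bad through a supremum of divergences follows \cite{honda} and \cite[Chapter~10]{lattimore}. Lemma~\ref{lem:stable} is the usual argument behind Berge's maximum theorem, as in \cite[Lemma~1]{combes}. Our contribution is to combine these into one pathwise bound.

\section{Preliminary}

\subsection{Lipschitz bandit model}

There are $K\ge2$ arms, placed at distinct known points $x(i)\in[0,1]^D$. Write $d(i,j):=\|x(i)-x(j)\|$ and $\Dx:=\min_{i\ne j}d(i,j)$. Arm $i$ yields Bernoulli rewards with mean $\mu(i)$, and
\[
\Phi(L):=\{\bmu\in[0,1]^K:\ |\mu(i)-\mu(j)|\le L\,d(i,j)\ \text{for all } i,j\}.
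\]
Let $\mu_*:=\max_i\mu(i)$, and let $S(\bmu):=\{i:\mu(i)<\mu_*\}$ be the set of suboptimal arms. If $n_t(i)$ counts the pulls of arm $i$ before round $t$, the regret of an algorithm $\pi$ is
\[
R_T^\pi(\bmu):=\sum_{i\in S(\bmu)}(\mu_*-\mu(i))\,\EXP[n_{T+1}(i)].
\]
We draw in advance an independent i.i.d.\ reward sequence for each arm, and write $\bar X_{i,s}$ for the average of the first $s$ rewards of arm $i$. The empirical mean in round $t$ is $\hat\mu_t(i):=\bar X_{i,n_t(i)}$.

Logarithms are natural, and $\KL(\cdot\|\cdot)$ is the Bernoulli divergence. We use Pinsker's inequality $\KL(y\|z)\ge2(y-z)^2$ and two other textbook facts:
\begin{align}
\Pr[\bar X_{i,s}=y]&\le e^{-s\KL(y\|\mu(i))},\label{eq:types}\\
\Pr[\exists s\ge\tau:\ |\bar X_{i,s}-\mu(i)|\ge u]&\le2e^{-2\tau u^2}\qquad(\tau,u>0).\label{eq:hoeffding}
\end{align}
The first is the basic bound of the method of types \cite[Chapter~11]{cover}. The second is the maximal form of Hoeffding's inequality \cite{hoeffding}. It follows from Ville's inequality for the supermartingales $\exp(\pm4us(\bar X_{i,s}-\mu(i))-2u^2s)$.

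\subsection{Regret with a given Lipschitz constant}

For $\bmu\in[0,1]^K$ and $L'>0$, put
\[
A_{ij}(\bmu,L'):=\KL\big(\mu(i)\,\big\|\,\max\{\mu(i),\,\mu_*-L'd(i,j)\}\big).
\]
Given $p\ge1$, consider the program
\begin{equation}\label{eq:opt}
\min_{\bet\ge0}\ \sum_{i\in S(\bmu)}\big((\mu_*-\mu(i))\,\eta(i)\big)^p
\quad\text{s.t.}\quad
\sum_{i\in S(\bmu)}A_{ij}(\bmu,L')\,\eta(i)\ge1\quad\forall j\in S(\bmu).
\end{equation}
For $p=1$ this is the LP of \cite{magureanu,park}. Its value $C(\bmu,L')$ is nondecreasing in $L'$, because each $A_{ij}$ is nonincreasing.

If $\mu_*=1$, then $A_{jj}=\infty$ for $j\in S(\bmu)$, so every positive vector is feasible and the infimum $C(\bmu,L')$ is $0$. If $\mu_*<1$, a solution exists, and for $p>1$ it is unique by strict convexity. Denote a solution by $\bet(\bmu,L')$, and set its entries outside $S(\bmu)$ to $\infty$. Since $\|v\|_1\le K^{1-1/p}\|v\|_p$ and $\|v\|_p\le\|v\|_1$, comparison with an LP solution gives
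\begin{equation}\label{eq:cost}
\sum_{i\in S(\bmu)}(\mu_*-\mu(i))\,\eta(i;\bmu,L')\le K^{1-1/p}\,C(\bmu,L').
\end{equation}

\smallskip
\noindent{\bf The algorithm $\pi(L')$.}
Fix any $\lambda>0$, and any $p\ge1$ close enough to $1$ that
\[
c:=(1+\lambda)K^{1/p-1}>1.
\]
Let $f(t):=\log t/\max\{1,\log\log t\}$, with $f(1):=0$. This function is nondecreasing, and $f(t)\ge\sqrt{\log t}$ when $\log t\ge1$. The arms maximizing $\hat\mu_t$ are called \emph{leaders}. Round $t$ is played as follows.
\begin{enumerate}
\item \emph{Estimation.} If $\min_i n_t(i)\le f(t)$, pull a least pulled arm.
\item \emph{Exploitation.} Otherwise, pull a least pulled leader if $n_t/(c\log t)$ is feasible for \eqref{eq:opt} at $(\hat\bmu_t,L')$ or, failing that, if every count $n_t(i)$ has reached its quota
\[
q_t(i):=\min\{c\,\eta(i;\hat\bmu_t,L'),\ \log t\}\,\log t .
\]
\item \emph{Exploration.} Otherwise, pull an arm maximizing $q_t(i)-n_t(i)$.
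\end{enumerate}
If some empirical mean equals $1$, the feasibility test passes and no quota is computed.

For $p=1$ and $t\ge16$, this is \cite[Algorithm~1]{park} with one repair. The cap $\log t$ applies to all arms and not only to the best ones, and the algorithm exploits once the capped quotas are met.

\begin{theorem}[Uniform regret bound]\label{thm:upper}
Let $\bmu\in\Phi(L)$, and let $I\subset(L,\infty)$ be a compact interval. If $p=1$ and $\mu_*<1$, assume that \eqref{eq:opt} has a unique solution at $(\bmu,L')$ for each $L'\in I$. Then
\[
\limsup_{T\to\infty}\ \sup_{L'\in I}\ \frac{R_T^{\pi(L')}(\bmu)}{\log T}\le(1+\lambda)\,C(\bmu,\max I).
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-upper}.

\section{Main Results}

\subsection{Transfer learning model}

Before the new task, the learner has played $M$ episodes of length $T$ with means $\bmu_1,\dots,\bmu_M\in\Phi(L)$. All episodes, including the new one, have independent reward sequences. The earlier sampling rules may be adaptive. Let $\hat\bmu_m$ be the vector of empirical means at the end of episode $m$, and set
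\[
L_m:=\max_{i\ne j}\frac{|\mu_m(i)-\mu_m(j)|}{d(i,j)},\qquad
\hat L_m:=\max_{i\ne j}\frac{|\hat\mu_m(i)-\hat\mu_m(j)|}{d(i,j)}.
\]
The two assumptions of \cite{park} have parameters $\alpha,\eps_\alpha,\tau>0$.

\begin{assumption}[Learnability]\label{asm:tight}
The inequality $L_m\ge L-\eps_\alpha$ holds for at least $\alpha M$ episodes.
\end{assumption}

\begin{assumption}[Minimal exploration]\label{asm:minimal}
Each earlier episode contains at least $\tau$ pulls of each arm.
\end{assumption}

\subsection{Regret with the estimated constant}

Fix $\beta\in(0,\alpha)$ and $\eps_\beta>\eps_\alpha$. Let $\ell_\beta$ be the $\lceil\beta M\rceil$-th largest of $\hat L_1,\dots,\hat L_M$. The estimator of \cite{park} is $\hat L_\beta:=\ell_\beta+\eps_\beta$. We abbreviate
\[
\eps':=\eps_\beta-\eps_\alpha,\qquad
\gamma:=\min\{\beta,\alpha-\beta\},\qquad
Z:=\frac1{\gamma\log(2K)},\qquad
I:=\Big[L+\frac{\eps'}{10},\ L+2\eps_\beta-\eps_\alpha\Big].
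\]
These quantities stay fixed as $T\to\infty$, while $M$ and the earlier episodes vary with $T$.

\begin{theorem}[Transfer regret bound; {\cite[Theorem~3]{park}}]\label{thm:transfer}
Let Assumptions~\ref{asm:tight} and~\ref{asm:minimal} hold with
\[
\tau\ge\frac{4}{\Dx^2\,\eps'^2}\Big(\log(2K)+\frac1\gamma\Big),\qquad M\ge2Z\log(2ZT).
\]
If $p>1$, then for every $\bmu\in\Phi(L)$ the algorithm $\pi=\pi(\hat L_\beta)$ satisfies
\[
\limsup_{T\to\infty}\frac{R_T^\pi(\bmu)}{\log T}\le(1+\lambda)\,C(\bmu,L+2\eps_\beta-\eps_\alpha).
\]
If $p=1$, the same bound holds under the uniqueness condition of Theorem~\ref{thm:upper}.
\end{theorem}

\begin{remark}[Comparison with the original statement]
The estimator, the conditions on $\tau$ and $M$, and the bound are exactly those of \cite{park}. The proof there applies \cite[Theorem~2]{park} at $L'=\hat L_\beta$, and so needs both uniqueness and continuity of the LP solution at those values. The case $p=1$ drops continuity, and the case $p>1$ drops both. We make no claim for $p=1$ when the LP has several solutions.
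\end{remark}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{sec:pf-transfer}

\begin{lemma}\label{lem:concen}
Under the hypotheses of Theorem~\ref{thm:transfer}, $\Pr[\hat L_\beta\notin I]\le1/(2ZT)$.
\end{lemma}

\begin{proof}
Call an episode \emph{bad} if, for some arm and some $s\ge\tau$, the average of the first $s$ terms of its reward sequence is at least $0.45\,\eps'\Dx$ away from its mean. This depends only on the reward sequences, so episodes are bad independently. By \eqref{eq:hoeffding}, each is bad with probability at most
\[
2K e^{-1.62(\log(2K)+1/\gamma)}\le r:=(2K)^{-1/2}\,2^{-1/\gamma}.
\]
By a union bound over sets of episodes, the probability that at least $\gamma M$ are bad is at most
\[
2^Mr^{\gamma M}=(2K)^{-\gamma M/2}=e^{-M/(2Z)}\le\frac1{2ZT}.
\]

Suppose that fewer than $\gamma M$ episodes are bad. Every other episode has $|\hat L_m-L_m|\le0.9\eps'$. Hence fewer than $\beta M$ of the $\hat L_m$ exceed $L+0.9\eps'$, and more than $(\alpha-\gamma)M\ge\beta M$ of them are at least $L-\eps_\alpha-0.9\eps'$. So $\ell_\beta$ lies between these two numbers, and $\ell_\beta+\eps_\beta\in I$.
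\end{proof}

The new rewards are independent of $\hat L_\beta$, and the regret never exceeds $T$. Conditioning on $\hat L_\beta$ therefore gives, for any base algorithm,
\[
R_T^{\pi(\hat L_\beta)}(\bmu)\le\sup_{L'\in I}R_T^{\pi(L')}(\bmu)+\frac1{2Z}.
\]
Theorem~\ref{thm:upper} now yields Theorem~\ref{thm:transfer}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

We may assume that $S:=S(\bmu)$ is nonempty. The following lemma is the only probabilistic estimate we need.

\begin{lemma}\label{lem:W}
For $\delta>0$, let
\[
W:=\sum_{i=1}^K W_i,\qquad
W_i:=\sup_{s\ge1}\ s\,\KL(\bar X_{i,s}\|\mu(i))\,\mathbf 1\{|\bar X_{i,s}-\mu(i)|>\delta\}.
\]
Then $\EXP[e^{W/c}]<\infty$.
\end{lemma}

\begin{proof}
Bound the supremum in $e^{W_i/c}$ by a sum over $s$ and over the at most $s+1$ values of $\bar X_{i,s}$. By \eqref{eq:types} and Pinsker's inequality,
\[
\EXP[e^{W_i/c}]\le1+\sum_{s\ge1}(s+1)\,e^{-2\delta^2(1-1/c)s}<\infty .
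\]
The $W_i$ are independent, so the claim follows.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\mu_*<1$ and $\rho>0$. For all small enough $\delta>0$, we have $\eta(i;\bnu,L')\le\eta(i;\bmu,L')+\rho$ whenever $i\in S$, $L'\in I$ and $\|\bnu-\bmu\|_\infty\le\delta$.
\end{lemma}

\begin{proof}
As $I$ is compact, it suffices to show that $\bet(\bnu_k,L'_k)\to\bet(\bmu,L')$ on $S$ whenever $\bnu_k\to\bmu$ and $L'_k\to L'$ in $I$.

If $i\ne j$ and one of these arms is optimal for $\bmu$, then $\mu(i)>\mu_*-L'd(i,j)$, because $L'>L$. Thus $A_{ij}(\bnu_k,L'_k)=0$ for large $k$. For large $k$ we also have $S\subseteq S(\bnu_k)$. The variables and constraints indexed by $S$ then form a separate program, whose coefficients converge to those at $(\bmu,L')$. For each $\theta>1$, the vector $\theta\bet(\bmu,L')$ is eventually feasible for it. Hence its solutions are bounded, and each of their limit points is feasible and optimal at $(\bmu,L')$. Uniqueness identifies the limit.
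\end{proof}

Fix $\rho>0$. Choose $\delta>0$ with $2\delta<\min_{i\in S}(\mu_*-\mu(i))$, and small enough for Lemma~\ref{lem:stable} if $\mu_*<1$. Call an arm $i$ that has been pulled \emph{inaccurate} in round $t$ if $|\hat\mu_t(i)-\mu(i)|>\delta$. By the definition of $W$ and Pinsker's inequality, in every round
\begin{equation}\label{eq:W}
\sum_{i\ \text{inaccurate}}n_t(i)\,\KL(\hat\mu_t(i)\|\mu(i))\le W,
\qquad
n_t(i)<N:=1+\frac{W}{2\delta^2}\ \text{ for inaccurate } i.
\end{equation}

Run $\pi(L')$ with any $L'\in I$. Let $a\in S$ be an arm pulled by time $T$, and let $t\le T$ be the \emph{last} round in which this happens. Then $n_{T+1}(a)=n_t(a)+1$. We bound $n_t(a)$ according to the phase of round $t$.

\smallskip
\noindent{\bf Estimation.} Here $n_t(a)\le f(T)$.

\smallskip
\noindent{\bf Exploration.} This phase cannot occur if $\mu_*=1$, since an optimal arm then has empirical mean $1$. When it occurs, $n_t(a)<q_t(a)$. If all arms are accurate, Lemma~\ref{lem:stable} gives
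\[
n_t(a)\le c\,(\eta(a;\bmu,L')+\rho)\log T.
\]
If some arm $i$ is inaccurate, then $f(t)<n_t(i)<N$. So $\log t\le N^2$, and the cap gives $n_t(a)\le\log^2t\le N^4$.

\smallskip
\noindent{\bf Exploitation.} If $n_t(a)<N$ or $\log^2t<N$, then $n_t(a)\le\max\{N,e^{\sqrt N}\}$. Suppose that neither holds. Since $a$ is a least pulled leader, all leaders are accurate. Their common empirical mean $y$ satisfies $y\le\mu(a)+\delta<\mu_*-\delta$. An optimal arm $j$ is therefore not a leader, so it indexes a constraint of \eqref{eq:opt} at $(\hat\bmu_t,L')$. If a coefficient $A_{ij}:=A_{ij}(\hat\bmu_t,L')$ of this constraint is positive, then
\[
\hat\mu_t(i)<y-L'd(i,j)<\mu(j)-L\,d(i,j)-\delta\le\mu(i)-\delta .
\]
So arm $i$ is inaccurate, and $A_{ij}\le\KL(\hat\mu_t(i)\|\mu(i))$.

Under either condition for exploitation, there is a feasible $\bet$ with $n_t(i)\ge\min\{c\,\eta(i),\log t\}\log t$ for all non-leaders $i$. An inaccurate arm has $n_t(i)<N\le\log^2t$, and hence $n_t(i)\ge c\,\eta(i)\log t$. Constraint $j$ and \eqref{eq:W} now give
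\[
c\log t\le\sum_{i:\,A_{ij}>0}A_{ij}\,c\,\eta(i)\log t\le\sum_{i:\,A_{ij}>0}A_{ij}\,n_t(i)\le W .
\]
Thus $n_t(a)\le t\le e^{W/c}$.

\smallskip
In all three phases, and for every $L'\in I$, we have obtained
\[
n_{T+1}(a)\le c\,(\eta(a;\bmu,L')+\rho)\log T+f(T)+Y,
\qquad Y:=1+N^4+e^{\sqrt N}+e^{W/c},
\]
where the first term is omitted if $\mu_*=1$. The variable $Y$ depends on neither $L'$ nor $T$. Since $N$ is affine in $W$, $Y$ is at most a constant times $e^{W/c}$, and so $\EXP[Y]<\infty$ by Lemma~\ref{lem:W}. Multiply by $\mu_*-\mu(a)\le1$, sum over $a\in S$, and take expectations. By \eqref{eq:cost} and $cK^{1-1/p}=1+\lambda$,
\[
\sup_{L'\in I}R_T^{\pi(L')}(\bmu)\le\big((1+\lambda)\,C(\bmu,\max I)+cK\rho\big)\log T+Kf(T)+K\,\EXP[Y].
\]
Divide by $\log T$, let $T\to\infty$, and then let $\rho\to0$.\hfill$\Box$

\section{Conclusion}

The transfer regret bound follows from a count of bad episodes, one exponential moment, and a compactness argument for the allocation. The regret bound is pathwise and its random term does not involve the supplied constant, so passing from a known constant to an estimated one requires only conditioning. Tied best arms and adaptive sampling in earlier episodes are covered by the same proof.

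\appendices

\section{Failure of the Uncapped Algorithm}

This appendix is not used in the proofs above. It shows that the pseudo-code in \cite[Algorithm~1]{park} must be changed for the theorem to hold. That pseudo-code has $p=1$ and exploits only when its test passes. (We read its set $\mathcal D$ as the feasible set of the LP.) Its quota is $\log^2t$ for a best arm and $(1+\lambda)\eta(i;\hat\bmu_t,L')\log t$, without a cap, for the others. In the exploration rounds considered below, the true and empirical best arms coincide, so it does not matter which is meant.

\begin{proposition}
Let $K=2$, $\bmu=(3/4,1/2)$ and $\lambda=11$. The uncapped algorithm has regret at least $T^{1/2-o(1)}$, uniformly in $L'$.
\end{proposition}

The LP solution is unique and continuous at this instance. Assumptions~\ref{asm:tight} and~\ref{asm:minimal} hold for large $T$ if $d(1,2)=1$, $L=1/4$, every $\bmu_m$ equals $\bmu$, and the earlier episodes alternate between the arms.

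\begin{proof}
Let $k$ be the least even integer with $k\ge16$ and $k>f(T)$. The process $D_s:=s(1-2\bar X_{2,s})$ is a simple symmetric random walk. Put $b_s:=\sqrt{6s\log(s+k)}$, and consider the independent events
\[
E_1:=\{\bar X_{1,k}=1/2\},\qquad E_2:=\{0<D_s\le b_s\ \text{for all } 1\le s\le T\}.
\]
We have $\Pr[E_1]\ge4^{-k}=T^{-o(1)}$.

Let $\sigma$ be the first $s\ge1$ with $D_s\notin(0,b_s]$. With probability $1/2$, $\sigma=1$ and $D_\sigma=-1$. Hoeffding's inequality gives $\Pr[D_s>b_s]\le(s+k)^{-3}$. By optional stopping,
\[
0=\EXP[D_{\sigma\wedge T}]\le-\frac12+\sum_{s\ge1}\frac{s}{(s+k)^3}+b_T\Pr[E_2]\le-\frac14+b_T\Pr[E_2].
\]
Hence $\Pr[E_2]\ge1/(4b_T)=T^{-1/2-o(1)}$.

On $E_1\cap E_2$, consider a round $t\le T$ with $n_t(1)=k$, and let $s:=n_t(2)=t-1-k$. If it is an estimation round, arm $2$ is pulled, because $k>f(t)$. Otherwise $s\ge1$, arm $1$ is the only leader, and the LP has the single constraint $\kappa\,\eta(2)\ge1$, where
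\[
\kappa:=\KL(\hat\mu_t(2)\|1/2)\le4\big(\hat\mu_t(2)-1/2\big)^2=\frac{D_s^2}{s^2}\le\frac{6\log t}{s}.
\]
The first inequality bounds the divergence by the $\chi^2$-distance. So the test $s\kappa\ge12\log t$ fails. The quota of arm $2$ exceeds its count by
\[
\frac{12\log t}{\kappa}-s\ \ge\ s\ =\ t-1-k\ >\ \log^2t-k,
\]
and the right-hand side is the same difference for arm $1$. Arm $2$ is pulled again.

Thus arm $1$ receives at most $k$ pulls on $E_1\cap E_2$, and the regret is at least $\frac14(T-k)\Pr[E_1]\Pr[E_2]\ge T^{1/2-o(1)}$.
\end{proof}

\end{document}
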